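\documentclass{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Env}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\jet}{\mathsf{j}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ESS}{\mathrm{ESS}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\title{Implicit Potentials of Polynomial Size:\\ Per-Site Universality for Lipschitz Energies\\ on Compact Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
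An implicit Riemannian concave potential map (IRCPM) is a normalising flow defined by one minimisation involving a potential $\psi$. Rezende and Racani\`ere introduced these flows to avoid the exponential size of discrete potentials, and asked how $\psi$ should be built from the target energy $u$. We give a construction on $\G^n$, where $\G$ is a compact connected Lie group, for every energy with Lipschitz constant $\Lambda\sqrt n$. No convexity, locality or mixing is assumed. For each $\eps>0$, our potential is a minimum over latent variables of a weighted sum of $n^C$ values of $u$ plus an explicit term, where $C=C(\G,\Lambda,\eps)$. One version gives a single layer with KL-divergence at most $\eps n$. Another gives a single layer with effective sample size (ESS) at least $e^{-\eps n}$. The proof rests on a scheme for the Monge--Amp\`ere equation whose step size and number of steps do not depend on $n$. This is a result about representation, and it assumes that the minimisation is solved globally. Direct evaluation cannot match it: on tori there are energies in the same class for which every potential with ESS at least $e^{-n/1000}$ needs circuits of exponential size, even with oracle access to $u$.
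\end{abstract}

\section{Introduction}

We consider the approximation of a density $p=e^{-u}/Z$ on $\M=\G^n$, where $\G$ is a compact Lie group, the energy $u$ can be evaluated, and the number $n$ of sites is large. Lattice gauge theories \cite{kanwar,boyda} and models of molecular torsion angles have this form.

Rezende and Racani\`ere \cite{RR} proposed \emph{implicit Riemannian concave potential maps}, IRCPMs, for such problems. Write $c(x,y)=\frac12d(x,y)^2$, with $d$ the geodesic distance. A continuous potential $\psi$ defines
\begin{equation}\label{eq.layer}
\psi^c(x)=\min_y\,\{c(x,y)+\psi(y)\},\qquad f(x)=\exp_x(-\nabla\psi^c(x)).
\end{equation}
For almost every $x$, the point $f(x)$ is the unique minimiser. The model $q$ is the law of $f(x)$ when $x$ is drawn from the Haar measure. As in \cite{RR}, we assess it by
\[
\KL(q;p)=\int q\log\frac qp,\qquad \ESS(q)=\Big(\int \frac{p^2}{q}\Big)^{-1}.
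\]

By McCann's theorem \cite{mccann}, some potential gives $q=p$. The theorem does not say how long a description that potential needs. The discrete potentials of \cite{cohen} use exponentially many parameters, and a main motivation of \cite{RR} was that implicit ones might scale better. Its authors also found that the one-parameter choice $\psi=\alpha u$ works well on $\mathbb T^2$ but not on $S^2$. They closed by asking whether the relation between $\psi$ and $u$ could lead to better parametrisations.

Both issues lead to the same question: \emph{can a good potential be written with polynomially many evaluations of $u$?} There is little reason to expect so. The exact potential solves a Monge--Amp\`ere equation in dimension proportional to $n$, and it may have to balance exponentially many modes against each other.

We show that the answer is yes for Lipschitz energies, at any fixed accuracy per site, if the minimisation in \eqref{eq.layer} also runs over latent variables. We prove the following.
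\begin{enumerate}
\item For every $\Lambda\sqrt n$-Lipschitz energy on $\G^n$, with $\G$ compact and connected, we construct two potentials of size $n^{C(\G,\Lambda,\eps)}$. The first has $\KL\le\eps n$ and the second has $\ESS\ge e^{-\eps n}$ (Theorem~\ref{thm.main}). They have no trained weights.
\item The main step is a time discretisation of the Monge--Amp\`ere equation whose error per site is independent of the dimension (Proposition~\ref{prop.scheme}).
\item On tori, for efficiently computable energies, the first flow is uniformly approximated by \eqref{eq.layer} with $\psi$ an ordinary ReLU network of polynomial size (Corollary~\ref{cor.relu}).
\item On tori, an ESS of $e^{-n/1000}$ can be out of reach for potentials that are evaluated directly (Theorem~\ref{thm.lower}). The lower bound is exponential when $u$ is an oracle. It is superpolynomial for efficiently computable energies if one-way functions exist.
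\end{enumerate}
We give no efficient algorithm for the minimisation, and the last result shows that in general there is none.

\section{Related Work}

{\bf Universality of potential flows} is known for convex potential flows \cite{huang} and for discrete $c$-concave potentials \cite{cohen}, without bounds polynomial in the dimension. Micheli, Cao, Monod and Bhatt \cite{micheli} prove universality for $c$-transforms of neural networks, with rates under regularity assumptions on the optimal potential. Our only assumption is a Lipschitz bound on the energy.

{\bf Jacobian inequalities.} Sei \cite{sei} proved that on spheres the Jacobian of a gradient map is log-concave in the potential. Figalli, Kim and McCann \cite{FKM} related convexity of the set of potentials to concavity properties of the cost. Section~\ref{sec.geometry} proves the versions of these facts that we need on Lie groups.

{\bf Control schemes.} Writing a Monge--Amp\`ere equation as a Bellman equation is classical, and underlies numerical methods such as \cite{FJ}. The use of piecewise constant controls, and the analysis of their error by mollifying subsolutions, go back to Krylov \cite{krylov}. What we add is an error bound that is uniform in the dimension, and a way to turn the scheme into bounds on the density of a flow.

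{\bf Sampling by optimisation.} An NP oracle suffices for approximate sampling \cite{JVV}, but the resulting sampler is adaptive and is not an optimal transport map. Perturb-and-MAP \cite{PY,HJ} is closer to \eqref{eq.layer}. It is exact when every configuration receives its own perturbation, and in general only approximate when there is one per site. Replacing nested expectations by a tree of frozen samples is the idea behind sparse sampling \cite{KMN} and the collapse of constant-round Arthur--Merlin games \cite{babai}.

{\bf Hardness of optimal transport} is known at high precision \cite{TSK}. Our lower bound holds at a constant error per site. It uses pseudorandom generators against a Lipschitz test function, as \cite{CLLM} does for adversarial networks. Balakrishnan \cite{bala} recently asked whether suboptimal transport can be provably easier to compute than optimal transport, and Theorem~\ref{thm.lower} bears on that question.

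\section{Potentials built from the energy}

\subsection{Energy programmes}

Fix a compact connected Lie group $\G$ with a bi-invariant metric, scaled to have diameter $1$. Give $\M=\G^n$ the product metric, and write $\one$ for its identity, $\mathfrak m$ for its Lie algebra and $m$ for its dimension. Densities and integrals refer to the Haar probability measure.

An energy is \emph{$\Lambda$-regular} if
\[
|u(y)-u(y')|\le\Lambda\sqrt n\,d(y,y').
\]
This holds whenever the gradient at each site has norm at most $\Lambda$. It covers the Wilson action at any fixed coupling, and spin glasses with bounded smooth interactions on graphs of bounded degree.

An \emph{energy programme of size $S$} is a potential of the form
\begin{equation}\label{eq.programme}
\psi(y)=\min_{w\in W}\Big\{\sum_{i=1}^{S}\alpha_i(w)\,u\big(y\,z_i(w)\big)+\beta(w)\Big\},\qquad \alpha_i(w)\ge0,\quad z_i(w)\in\M .
\end{equation}
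The set $W$ is a product of simplices and of copies of $\G$ and $\{0,1\}$, with at most $S$ coordinates in all. The coefficients $\alpha_i,z_i,\beta$ are computed from $w$ and stored constants in at most $S$ operations, without access to $u$. The allowed operations are arithmetic, comparisons and standard functions; products, exponentials and distances in $\G$; and the maximisation of an explicit concave function of $\dim\G$ variables.

The ansatz $\psi=\alpha u$ is the case of one term and no latent variables. Substituting \eqref{eq.programme} into \eqref{eq.layer} gives a single minimisation over $(y,w)$, so the model is still one implicit layer.

\subsection{Universality}

\begin{thm}\label{thm.main}
For every $\G$, $\Lambda\ge1$ and $\eps>0$ there is a constant $C$ with the following property. Let $n\ge2$ and let $u$ be a $\Lambda$-regular energy on $\G^n$. Then there are energy programmes $\psi^+$ and $\psi^-$ of size at most $n^C$, whose IRCPMs are homeomorphisms with densities $q^+$ and $q^-$, such that
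\[
\KL(q^+;p)\le\log\int\frac{(q^+)^2}{p}\le\eps n,\qquad\qquad \ESS(q^-)\ge e^{-\eps n}.
\]
The programme $\psi^+$ stores the number $\log Z$. All other stored constants can be drawn at random, independently of $u$, with success probability at least $1-e^{-n}$.
\end{thm}

The proof occupies Sections~\ref{sec.geometry}--\ref{sec.layers}. Its guiding idea is the equation
\[
\psi=\eps^{-1}(u+\log q),
\]
where $q$ is the density that $\psi$ itself produces. The relevant potentials oscillate by at most $n/2$, so a solution has $q/p$ between $e^{-\eps n}$ and $e^{\eps n}$. The equation describes the value of a control problem, in which a particle pays for the energy it sees and for the way it diffuses. We show that boundedly many moves suffice. The latent variables record a strategy for these moves.

\section{Geometry of the potentials}\label{sec.geometry}

\subsection{Admissible potentials and their Jacobians}

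The \emph{envelope} of a continuous function $g$ is
\[
\Env g(y)=\max_x\,\{g^c(x)-c(x,y)\}.
\]
The operator $\Env$ is monotone and commutes with adding constants. It satisfies $\Env g\le g$ and $(\Env g)^c=g^c$. The \emph{contact set} $\{\Env g=g\}$ consists of the points that minimise $c(x,\cdot)+g$ for some $x$. We call $\psi$ \emph{admissible} if $\Env\psi=\psi$. Equivalently, $\psi$ is a supremum of functions $\mathrm{const}-c(x,\cdot)$.

A function $g$ is \emph{$L$-semiconcave} if $g(ye^\zeta)+g(ye^{-\zeta})-2g(y)\le L|\zeta|^2$ for all $y\in\M$ and $\zeta\in\mathfrak m$. Translations, averages and minima preserve this property. Since $\M$ has nonnegative curvature, $c(x,\cdot)$ is $1$-semiconcave.

An admissible function inherits the bounds of $-c(x,\cdot)$. It is $1$-semiconvex, and in each site it is $1$-Lipschitz with oscillation at most $\frac12$. For $L\ge1$, let $\A_L$ be the set of admissible $L$-semiconcave functions. These are $C^{1,1}$.

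The \emph{jet} $\jet\psi(y)=(\nabla\psi,\nabla^2\psi)$ consists of the gradient and Hessian of $\zeta\mapsto\psi(ye^\zeta)$ at $0$. We measure jets in the Euclidean norm, which is the Hilbert--Schmidt norm on the Hessian. Put $S_\psi(y)=ye^{\nabla\psi(y)}$. If $\psi$ is differentiable at a minimiser $y$ of $c(x,\cdot)+\psi$, the first variation formula gives
\begin{equation}\label{eq.first}
x=S_\psi(y),\qquad d(x,y)=|\nabla\psi(y)|.
\end{equation}

The curvature of $\M$ is parallel, with Jacobi operator $R_v=-\frac14\mathrm{ad}_v^2\succeq0$. Solving the Jacobi equation shows that, at a point with jet $(v,B)$ and in parallel frames,
\begin{equation}\label{eq.dS}
dS_\psi=\cos\sqrt{R_v}+\frac{\sin\sqrt{R_v}}{\sqrt{R_v}}\,B.
\end{equation}
Let $H(v)=\sqrt{R_v}\cot\sqrt{R_v}$. On the open set
\[
\Omega=\{(v,B):R_v\prec\pi^2I,\ H(v)+B\succ0\}
\]
the logarithm of the determinant of \eqref{eq.dS} is
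\[
F(v,B)=\log\det\big(H(v)+B\big)+\log\det\frac{\sin\sqrt{R_v}}{\sqrt{R_v}}.
\]
We set $F=-\infty$ where $H(v)+B$ is singular.

We use two results from \cite{mccann} and \cite[Proposition 4.1, Theorem 4.2]{CMS}.
\begin{itemize}
\item[(a)] An admissible function has a jet $(v,B)$ almost everywhere, with $R_v\prec\pi^2I$ and $H(v)+B\succeq0$.
\item[(b)] For a positive continuous density $p$, there is an admissible $\chi$ with $\jet\chi\in\Omega$ and $F(\jet\chi)=\log p$ almost everywhere.
\end{itemize}
For a smooth probability density $\theta$, write $\theta*\psi(y)=\int\psi(zy)\theta(z)\,dz$.

\begin{lem}\label{lem.concave}
\begin{enumerate}
\item[(i)] The set $\Omega$ is convex, $H$ is matrix concave, $F$ is concave on $\Omega$, and $F(0)=0$.
\item[(ii)] Let $\psi$ be semiconvex with $\jet\psi\in\Omega$ almost everywhere. Then $\theta*\psi$ is smooth and admissible, its jets lie in $\Omega$, and $F(\jet(\theta*\psi))\ge\theta*F(\jet\psi)$.
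\item[(iii)] The admissible functions form a closed convex set. It contains $0$ and is invariant under left and right translations.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The map $v\mapsto R_v$ is matrix convex, because $\langle R_v\zeta,\zeta\rangle=\frac14|[v,\zeta]|^2$. The classical expansions of the cotangent and sine give
\[
H(v)=I-2\sum_{k\ge1}\Big[\Big(I-\frac{R_v}{k^2\pi^2}\Big)^{-1}-I\Big],\qquad
\log\det\frac{\sin\sqrt{R_v}}{\sqrt{R_v}}=\sum_{k\ge1}\log\det\Big(I-\frac{R_v}{k^2\pi^2}\Big).
\]
On positive definite matrices, inversion is decreasing and convex, while $\log\det$ is increasing and concave. The claims follow by composition.

(ii) Gradients commute with $\theta*$. Fatou's lemma, applied to second difference quotients, gives $\nabla^2(\theta*\psi)\succeq\theta*\nabla^2\psi$. Increasing $B$ preserves $\Omega$ and increases $F$. So the statements about jets follow from (i) and Jensen's inequality.

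The map $S=S_{\theta*\psi}$ is therefore a local diffeomorphism of a closed manifold, hence a covering. It is homotopic to the identity, so it has one sheet. Given $y$, put $x=S(y)$. By \eqref{eq.first} and injectivity, the minimiser of $c(x,\cdot)+\theta*\psi$ is $y$. Every point is thus a contact point.

(iii) Only convexity needs proof. Let $\psi$ be a convex combination of admissible functions, and let $0<t<1$. By (a) and (i), the jets of $(1-t)\psi$ lie in $\Omega$ almost everywhere. Apply (ii), let $\theta$ concentrate at $\one$, and let $t\to0$.
\end{proof}

In particular, an average of translates of a function in $\A_L$ is again in $\A_L$.

\begin{lem}\label{lem.layer}
Let $\psi\in\A_L$. Its IRCPM has density $e^{F(\jet\psi)}$. For $0<t<1$, the IRCPM $f$ of $(1-t)\psi$ is a homeomorphism, and $c(x,z)+(1-t)\psi(z)$ exceeds its minimum over $z$ by at least $t\,c(z,f(x))$.
\end{lem}

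\begin{proof}
The map $S_\psi$ is Lipschitz. By \eqref{eq.first} and admissibility, $S_\psi^{-1}(x)$ is the set of minimisers in \eqref{eq.layer}, which is a single point for almost every $x$. The area formula gives the density.

Fix $y$ and put $x_0=S_\psi(y)$. The point $x=S_{(1-t)\psi}(y)$ lies on a minimising geodesic from $y$ to $x_0$. Semiconcavity of $c(\cdot,z)$ along this geodesic gives
\[
c(x,z)\ge(1-t)c(x_0,z)+t\,c(y,z)-t(1-t)c(x_0,y).
\]
Add $(1-t)\psi(z)$, and use that $y$ minimises $c(x_0,\cdot)+\psi$. Since $c(x,y)=(1-t)^2c(x_0,y)$, we obtain
\[
c(x,z)+(1-t)\psi(z)\ge c(x,y)+(1-t)\psi(y)+t\,c(y,z).
\]
So $y$ is the only minimiser for $x$. The continuous surjection $S_{(1-t)\psi}$ is therefore injective, and $f$ is its inverse.
\end{proof}

\subsection{The envelope is a minimum}

By definition, the envelope is a maximum of minima. To use it inside an energy programme we must move the minimum to the outside.

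\begin{lem}\label{lem.envelope}
For continuous $g$,
\begin{equation}\label{eq.envelope}
\Env g(y)=\min_{\omega,z}\Big\{\sum_{i=0}^m\omega_i\,g(yz_i)+\Gamma(\omega,z)\Big\},\qquad
\Gamma(\omega,z)=\max_x\Big\{\sum_{i=0}^m\omega_i\,c(x,z_i)-c(x,\one)\Big\},
\end{equation}
where $\omega$ is a probability vector and $z_0,\dots,z_m\in\M$. In particular, $\Env$ preserves $L$-semiconcavity. The number $\Gamma(\omega,z)$ is a sum of $n$ concave maximisation problems in $\dim\G$ variables.
\end{lem}

\begin{proof}
Let $V=\{v\in\mathfrak m:d(\one,e^v)=|v|\}$, and put $k_z(v)=c(e^v,z)-c(e^v,\one)$. We first show that $V$ is convex and $k_z$ is concave on it.

Take $v_0,v_1\in V$ whose exponentials are not cut points of $\one$, and let $\bar v$ be their midpoint. The function $\psi=-\frac12c(e^{v_0},\cdot)-\frac12c(e^{v_1},\cdot)$ is admissible by Lemma~\ref{lem.concave}. Its gradient at $\one$ is $\bar v$. By \eqref{eq.first}, $\bar v\in V$ and $\one$ minimises $c(e^{\bar v},\cdot)+\psi$. This says that
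\[
k_z(\bar v)\ge\tfrac12k_z(v_0)+\tfrac12k_z(v_1)\qquad\text{for all }z.
\]
Such vectors are dense in $V$, so the claim follows by continuity.

By left invariance we may take $y=\one$. Then
\[
\Env g(\one)=\max_{v\in V}\min_z\,\{g(z)+k_z(v)\},
\]
which is at most the right side of \eqref{eq.envelope}. Conversely, let $\lambda>\Env g(\one)$. The compact convex sets $\{v\in V:g(z)+k_z(v)\ge\lambda\}$ have empty intersection. By Helly's theorem, so do $m+1$ of them, indexed by $z_0,\dots,z_m$. The minimax theorem then gives weights $\omega$ with
\[
\max_{v\in V}\sum_i\omega_i\big(g(z_i)+k_{z_i}(v)\big)<\lambda .
\]
This proves \eqref{eq.envelope}, where the minimum is attained by compactness. Finally, $V$ is a product over the sites and $k_z$ is a sum over the sites.
\end{proof}

\subsection{Smoothing without loss in the dimension}

For $\sigma>0$, choose a heat kernel on $\G$ whose mean squared distance from the identity is at most $\sigma^2$. Let $\theta_\sigma$ be its $n$-fold product, and write $\psi_\sigma=\theta_\sigma*\psi$. The kernel is central, so $\psi_\sigma(y)=\E\,\psi(yX)$ with $X\sim\theta_\sigma$.

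\begin{lem}\label{lem.smooth}
If $\psi\in\A_L$, then $|\jet\psi_\sigma(y)-\jet\psi_\sigma(y')|\le C\,d(y,y')$, where $C$ depends only on $\G$, $L$ and $\sigma$.
\end{lem}

\begin{proof}
Let $E_1,\dots,E_m$ be orthonormal left-invariant fields, each acting on one site. The matrix $(E_jE_k\psi)$ has symmetric part $\nabla^2\psi$, of operator norm at most $L$. Its antisymmetric part $\frac12[E_j,E_k]\psi$ is block diagonal with bounded blocks. Hence $\nabla\psi:\M\to\mathfrak m$ is $C$-Lipschitz, and so is $\nabla\psi_\sigma=\theta_\sigma*\nabla\psi$.

Moving the second derivative onto the kernel gives
\[
E_jE_k\psi_\sigma(y)=\E\big[\rho_j(X)\,(E_k\psi)(yX)\big],\qquad \rho_j(x)=\tfrac{d}{dt}\big|_{t=0}\log\theta_\sigma(e^{-tE_j}x).
\]
The vector $\rho(X)$ has independent centred blocks, one per site, so $\E[\rho\rho^{\mathsf T}]\preceq CI$. By Cauchy--Schwarz, $|\E[\rho\,U]|^2\le C\,\E[U^2]$ for every real random variable $U$. Apply this to each coordinate of $\nabla\psi(yX)-\nabla\psi(y'X)$ and sum over the coordinates.
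\end{proof}

\section{A dimension-free scheme}\label{sec.scheme}

Fix $\eps<\frac12$. From now on, $O(\cdot)$ hides constants that depend only on $\G$ and $\Lambda$. Constants called $C$ may also depend on $\eps$. No constant depends on $n$ or $u$. We prove Theorem~\ref{thm.main} with $O(\eps n)$ in place of $\eps n$, which suffices.

Add $\log Z$ to $u$, so that $p=e^{-u}$. Then $u$ vanishes somewhere, and $|u|\le\Lambda n$. Put
\[
\kappa=\Lambda^2/\eps,\qquad L=\kappa/\eps,\qquad \tilde u(y)=\min_z\,\{u(yz)+\kappa\,c(z,\one)\}.
\]
The function $\tilde u$ is $\Lambda$-regular and satisfies $u-\eps n\le\tilde u\le u$. It is $\kappa$-semiconcave, because it also equals $\min_{y'}\{u(y')+\kappa\,c(y,y')\}$.

\subsection{Controls}

Almost every jet of a function in $\A_L$ lies in the compact convex set
\[
\mathcal J=\{(v,B)\in\overline\Omega:\ |v_i|\le1\text{ at each site }i,\ B\preceq LI\}.
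\]
Put $F_\eps(j)=F((1-\eps)j)/(1-\eps)$. This function is smooth and concave near $\overline\Omega$. Since $F(0)=0$, concavity gives $F_\eps\ge F$. On $\mathcal J$ we have
\[
H((1-\eps)v)+(1-\eps)B\succeq\eps I,\qquad R_{(1-\eps)v}\preceq(1-\eps)^2\pi^2I,
\]
and in particular $F_\eps\ge-Cn$.

For $a\in\mathcal J$, let
\[
\Pi_a(v,B)=\tr(A_aB)+\langle b_a,v\rangle+\ell_a
\]
be the tangent plane of $F_\eps$ at $a$. The bounds above give $0\prec A_a\preceq\eps^{-1}I$. The matrices $H(v)$ and $R_v$ are block diagonal, and their $i$-th blocks depend only on $v_i$. So each site of $b_a$ has norm at most $C$.

The gradient of $F_\eps$ on $\mathcal J$ thus has norm at most $C\sqrt n$. Also, $\mathcal J$ is convex and contains a ball of fixed radius about $0$. Let $\mathcal K$ be the set of points of $\mathcal J\cap\Omega$ on a dyadic grid of mesh $n^{-C}$, with $C$ large. Then $|\mathcal K|\le\exp(n^C)$, and
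\begin{equation}\label{eq.bellman}
F\le\Pi_a\ \text{ on }\Omega\quad(a\in\mathcal K),\qquad\qquad\min_{a\in\mathcal K}\Pi_a\le F_\eps+\eps n\ \text{ on }\mathcal J.
\end{equation}

Each control $a\in\mathcal K$ defines a left-invariant operator $\mathcal L_a\psi=\Pi_a(\jet\psi)-\ell_a$. It generates a diffusion $X^a_s$ started at $\one$, with semigroup $P_s^a\psi(y)=\E\,\psi(yX_s^a)$. Each site of $X^a_s$ is a diffusion on $\G$ with bounded coefficients, so $\E\,d(X^a_s,\one)^2\le Csn$.

By Lemma~\ref{lem.smooth}, the function $\mathcal L_a\psi_\sigma$ is $C_\sigma\sqrt n$-Lipschitz for $\psi\in\A_L$. The semigroup property then gives
\begin{equation}\label{eq.consistency}
\big|P^a_s\mathcal L_a\psi_\sigma-P^a_{s'}\mathcal L_a\psi_\sigma\big|\le C_\sigma\,n\sqrt{|s-s'|}.
\end{equation}
We can therefore fix a step $h\in(0,1)$, \emph{independent of $n$}, such that for all $s\le h$, $a\in\mathcal K$ and $\psi\in\A_L$,
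\begin{equation}\label{eq.step}
\big|P_s^a\mathcal L_a\psi_\eps-\mathcal L_a\psi_\eps\big|\le\eps n,\qquad |P_s^au-u|\le\eps n,\qquad s\,\mathcal L_a\tilde u\le\eps n\ \text{ a.e.}
\end{equation}
Here $\psi_\eps$ is the smoothing at scale $\sigma=\eps$. The last bound uses $\nabla^2\tilde u\preceq\kappa I$ and $|\nabla\tilde u|\le\Lambda\sqrt n$.

\subsection{The fixed point}

Define
\begin{equation}\label{eq.scheme}
\D\psi=\min_{a\in\mathcal K}\,\{P_h^a\psi+h\ell_a\}+h\tilde u,\qquad\qquad \mathcal T\psi=\Env\D\big((1-\eps h)\psi\big).
\end{equation}
The operator $\Env\D$ is monotone and commutes with constants, so it is $1$-Lipschitz in the supremum norm. Since $(1-\eps h)L+h\kappa=L$, Lemma~\ref{lem.envelope} shows that $\mathcal T$ maps $\A_L$ to itself. It is a contraction with factor $1-\eps h$. Let $\psi_*\in\A_L$ be its fixed point.

\begin{lem}\label{lem.sub}
Suppose $\psi\in\A_L$ and $\D\psi\ge\psi+h\lambda$ for a constant $\lambda$. Then
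\[
\Pi_a(\jet\psi_\eps)\ge\lambda-u-O(\eps n)\qquad\text{for all }a\in\mathcal K,
\]
and $\lambda\le O(\eps n)$.
\end{lem}

\begin{proof}
For every $a$ we have $P_h^a\psi-\psi\ge h(\lambda-\ell_a-u)$. Convolve with $\theta_\eps$. This commutes with $P^a_h$ and changes $u$ by at most $\Lambda\eps n$. By \eqref{eq.step},
\[
P_h^a\psi_\eps-\psi_\eps=\int_0^hP_s^a\mathcal L_a\psi_\eps\,ds\le h(\mathcal L_a\psi_\eps+\eps n).
\]
Together these give the first claim.

By \eqref{eq.bellman}, the same lower bound holds for $F_\eps(\jet\psi_\eps)$. By Lemma~\ref{lem.layer}, the layer with potential $(1-\eps)\psi_\eps$ has density
\[
\exp\big((1-\eps)F_\eps(\jet\psi_\eps)\big)\ge\exp\big((1-\eps)\lambda-O(\eps n)\big)\,p.
\]
Both this density and $p$ have integral one, so $\lambda\le O(\eps n)$.
\end{proof}

\begin{prop}\label{prop.scheme}
The fixed point satisfies $\|\psi_*\|_\infty=O(n)$ and $\|\Env\D\psi_*-\psi_*\|_\infty=h\,O(\eps n)$. There is an integer $K$, independent of $n$, with $\|\mathcal T^K0-\psi_*\|_\infty\le\frac12h\eps n$.
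\end{prop}

\begin{proof}
Put $\lambda=\eps\min\psi_*$. The oscillation of $\psi_*$ is at most $n/2$, so the fixed point equation gives
\begin{equation}\label{eq.sandwich}
\psi_*+h\lambda\le\Env\D\psi_*\le\psi_*+h(\lambda+\eps n).
\end{equation}
Since $\D\psi_*\ge\Env\D\psi_*$, Lemma~\ref{lem.sub} gives $\lambda\le O(\eps n)$.

For the lower bound, smooth the exact potential in (b) with a narrow kernel. By Lemma~\ref{lem.concave}(ii), we obtain a smooth admissible $\chi$ with $F(\jet\chi)\ge-u-\eps n$. By \eqref{eq.bellman} and \eqref{eq.step},
\[
P_h^a\chi-\chi+h\ell_a=\int_0^hP_s^a\big[\Pi_a(\jet\chi)\big]\,ds\ge-h(u+2\eps n).
\]
Thus $\D\chi\ge\chi-3h\eps n$. The right side is admissible, so also $\Env\D\chi\ge\chi-3h\eps n$.

Add a constant to $\chi$ so that $\chi\le\psi_*$, with equality at some point. At that point, monotonicity and \eqref{eq.sandwich} give $\lambda\ge-4\eps n$. Hence $|\lambda|=O(\eps n)$, which proves the first two claims. The third follows from the contraction property.
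\end{proof}

The proof needs no bound on the Hessian of the exact potential. This is why the target need not be convex or mixing.

\section{From the scheme to two layers}\label{sec.layers}

\subsection{Freezing the noise}

Let $(X^\iota)$ be a family of at most $\exp(n^C)$ random elements of $\M$ on a common probability space. Take $N$ independent copies of the whole family, and put
\[
Q^\iota\psi(y)=\E\,\psi(yX^\iota),\qquad \hat Q^\iota\psi(y)=\frac1N\sum_{i=1}^N\psi(yX_i^\iota).
\]

\begin{lem}\label{lem.sample}
Given $C_1$, there is $C_2$ such that for $N\ge n^{C_2}$ and any fixed $\psi\in\A_L$, the following holds with probability at least $1-\exp(-n^{C_1})$. For all $\iota$, we have $|\hat Q^\iota\psi-Q^\iota\psi|\le n^{-C_1}$ everywhere, and $|\jet\hat Q^\iota\psi-\jet Q^\iota\psi|\le n^{-C_1}$ outside a single set of measure at most $\exp(-n^{C_1})$.
\end{lem}

\begin{proof}
The values of $\psi$ lie in an interval of length $n/2$. The entries of the jets of its translates are bounded by $L$. By Hoeffding's inequality, for fixed $\iota$ each estimate holds with half the stated error, except with probability $n^C\exp(-N/n^C)$. This is true at every $y$ for the values, and at almost every $y$ for the jets.

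For the values, take a union bound over $\iota$ and over a net of $\exp(n^C)$ points, and use that both functions are $\sqrt n$-Lipschitz. For the jets, take a union bound over $\iota$, integrate over $y$ and apply Markov's inequality.
\end{proof}

To draw $X^a_s$ for all controls from one short list of standard Gaussian vectors $\xi_1,\dots,\xi_k\in\mathfrak m$, we use
\[
Y_s^a=\prod_{l=1}^k\exp\Big(\frac sk\,b_a+\sqrt{\frac{2s}k}\,A_a^{1/2}\xi_l\Big),
\]
where $A_a^{1/2}$ is the Cholesky factor. In a faithful unitary representation of $\G$, each site of $X^a$ solves a linear stochastic differential equation with bounded coefficients. The product above is a scheme of mean-square order $\frac12$ for that equation \cite[Chapter 1]{MT}. So there is a coupling with $\E\,d(X_s^a,Y_s^a)^2\le Cn/k$. Taking $k$ polynomial in $n$ makes this error smaller than any prescribed inverse power of $n$.

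Start from $0$ and apply $\mathcal T$ exactly $K$ times, replacing $P_h^a$ by an empirical average over copies of $Y^a_h$. Use fresh samples at each step. Call the result $\hat\psi$. All the iterates lie in $\A_L$, whatever the samples are. By Lemma~\ref{lem.sample} and Proposition~\ref{prop.scheme}, for polynomial $N$ and $k$ we have $\|\hat\psi-\psi_*\|_\infty\le h\eps n$.

Let $\phi$ be the smoothing of $\hat\psi$ at scale $\sigma=h\eps$. Then $\|\phi-\hat\psi\|_\infty\le h\eps n$. Consequently there is a constant $C_0=O(1)$ such that
\begin{equation}\label{eq.approx}
\|\Env\D\hat\psi-\hat\psi\|_\infty\le C_0h\eps n,\qquad\|\Env\D\phi-\phi\|_\infty\le C_0h\eps n.
\end{equation}

\subsection{The layer with large ESS}

Draw fresh samples $X_1,\dots,X_N$ from $\theta_\eps$ and put
\[
\psi^-=(1-\eps)\,\hat Q\hat\psi,\qquad \hat Q\hat\psi(y)=\frac1N\sum_i\hat\psi(yX_i).
\]
Since $\hat Q\hat\psi\in\A_L$, Lemma~\ref{lem.layer} shows that this layer is a homeomorphism, with
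\[
\log q^-=(1-\eps)F_\eps(\jet\hat Q\hat\psi)\ge-Cn.
\]

By \eqref{eq.approx}, we may apply Lemma~\ref{lem.sub} to $\hat\psi$ with $\lambda=-C_0\eps n$. Combined with Lemma~\ref{lem.sample}, it gives $\Pi_a(\jet\hat Q\hat\psi)\ge-u-O(\eps n)$ for all $a$, outside the exceptional set. By \eqref{eq.bellman}, $q^-\ge e^{-O(\eps n)}p$ there. Hence, for $C_1$ large,
\begin{equation}\label{eq.minus}
\int\frac{p^2}{q^-}\le e^{O(\eps n)}+e^{Cn}\exp(-n^{C_1})\le e^{O(\eps n)}.
\end{equation}

\subsection{The layer with small KL-divergence}

The density $q^-$ may put most of its mass where $p$ is very small. To bound the density from above, we take one more step of the scheme and let the minimisation choose its length. Optimality in the length will bound the Jacobian.

Choose a small constant $\Delta>0$ with $h/\Delta$ an integer, and let $s$ range over $\{0,\Delta,\dots,h\}$. Let $\hat Q^{a,s}$ be the empirical average over fresh copies of $Y_s^aX$, where $X\sim\theta_{h\eps}$ is independent of $Y^a_s$. The expectation of $\hat Q^{a,s}\hat\psi$ is $\E\,\phi(\cdot\,Y_s^a)$.

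The jet of $\phi(\cdot\,z)$ at $y$ is the jet of $\phi$ at $yz$, rotated by the adjoint action of $z$. By Lemma~\ref{lem.smooth}, it is $n^C$-Lipschitz in $z$. So replacing $Y^a_s$ by $X^a_s$ costs only an inverse polynomial error. For any prescribed $\delta=n^{-C}$, Lemma~\ref{lem.sample} therefore gives, with polynomial $N$ and $k$,
\begin{equation}\label{eq.last}
|\hat Q^{a,s}\hat\psi-P_s^a\phi|\le\delta\ \text{ everywhere},\qquad
|\jet\hat Q^{a,s}\hat\psi-\jet P_s^a\phi|\le\delta\ \text{ off the exceptional set}.
\end{equation}
Define
\begin{equation}\label{eq.g}
g(y)=\min_{a,s}\Big\{\hat Q^{a,s}\hat\psi(y)+s\big(\ell_a+\tilde u(y)-(C_0+1)\eps n\big)\Big\}.
\end{equation}
Then $\Env g\in\A_{2L}$. Let $q_0$ be the density of its layer.

\begin{lem}\label{lem.upper}
If $\Delta$ and then $\delta$ are chosen small enough, $q_0\le e^{O(\eps n)}p$ almost everywhere off the exceptional set.
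\end{lem}

\begin{proof}
The potentials $g$ and $\Env g$ have the same $c$-transform, and hence the same layer. That layer takes values in the contact set of $g$. So it is enough to consider a contact point $y$. We may assume that $y$ is not exceptional, and that $\Env g$, $\tilde u$ and the finitely many functions $\hat Q^{a,s}\hat\psi$ all have jets at $y$. Let $(a,s)$ attain the minimum in \eqref{eq.g} at $y$.

\emph{The step is not zero.} Restricting \eqref{eq.g} to steps of length $h$ gives $g\le\D\phi-(C_0+1)h\eps n+\delta$ everywhere. Take envelopes and use \eqref{eq.approx}:
\[
g(y)=\Env g(y)\le\phi(y)-h\eps n+\delta .
\]
A step of length zero gives a value of at least $\phi(y)-\delta$. So $s\ge\Delta$, provided that $2\delta<h\eps n$.

\emph{Optimality in the length.} Put
\[
\gamma(r)=P_r^a\phi(y)+r\big(\ell_a+\tilde u(y)-(C_0+1)\eps n\big).
\]
Minimality and \eqref{eq.last} give $\gamma(s)\le\gamma(s-\Delta)+2\delta$. By \eqref{eq.consistency},
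\[
\gamma'(s)\le2\delta/\Delta+Cn\sqrt\Delta\le\eps n .
\]
Now $\partial_rP_r^a\phi=\mathcal L_aP_r^a\phi$, so this inequality says that $\Pi_a(\jet P_s^a\phi(y))\le-u(y)+O(\eps n)$. By \eqref{eq.last}, the same bound holds for $\Pi_a(\jet\hat Q^{a,s}\hat\psi(y))$.

\emph{The Jacobian.} Up to an additive constant, the function $\hat Q^{a,s}\hat\psi+s\tilde u$ lies above $\Env g$ and touches it at $y$. The gradients agree there, and the Hessians are ordered. Since $A_a\succ0$, \eqref{eq.bellman} and \eqref{eq.step} give
\[
\log q_0(y)\le\Pi_a\big(\jet\Env g(y)\big)\le\Pi_a\big(\jet\hat Q^{a,s}\hat\psi(y)\big)+s\,\mathcal L_a\tilde u(y)\le-u(y)+O(\eps n).\qedhere
\]
\end{proof}

Finally put $\psi^+=(1-t)\Env g$. By Lemma~\ref{lem.layer}, its layer is a homeomorphism. For $\Env g$, the matrix \eqref{eq.dS} has operator norm at most $C$, and scaling the jet by $1-t$ changes it by at most $Ct$. Hence $q^+\le C^n$ and $|q^+-q_0|\le tC^n$. Choose $t=e^{-C'n}$ so that $tC^n\le\eps p$ everywhere. Then
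\begin{equation}\label{eq.plus}
\int\frac{(q^+)^2}p\le e^{O(\eps n)}+e^{Cn}\exp(-n^{C_1})\le e^{O(\eps n)}.
\end{equation}

\subsection{Size}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
The two estimates are \eqref{eq.minus} and \eqref{eq.plus}, and the bound on $\KL$ follows from Jensen's inequality. We used Lemma~\ref{lem.sample} $K+2$ times, so the total failure probability is at most $e^{-n}$ when $C_1$ is large. The laws of the samples do not depend on $u$. Adding a constant to $u$ changes $\hat\psi$ only by a constant, so the normalisation by $\log Z$ matters only in \eqref{eq.g}.

It remains to check the form \eqref{eq.programme}. A nonnegative combination of right translates of programmes is a programme, once each summand is given its own copy of the latent variables. Minimising over the weights and the translations only adds latent variables.

The function $\tilde u$ uses one evaluation of $u$. An empirical average uses $N$ copies of its argument. By Lemma~\ref{lem.envelope}, an envelope uses $m+1$ copies. A control is named by polynomially many bits, where strings that name no control are read as $a=0$. The quantities $\ell_a$ and $Y^a_s$ are computed from these bits in polynomially many operations.

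Each step therefore multiplies the size by at most $n^C$. There are $K+1$ steps, and $K$ does not depend on $n$.
\end{proof}

\subsection{Removing the latent variables}

If only the samples matter, the architecture of \cite{RR} can be used unchanged. The latent variables can be stored in the trailing digits of $y$.

\begin{cor}\label{cor.relu}
Let $\G$ be the circle and fix $\Lambda$ and $\eps$. Let $u$ be $\Lambda$-regular, and computable to $b$ bits by circuits of size polynomial in $n$ and $b$. Let $f^+$ be the layer of $\psi^+$. There is a ReLU network $\psi_{\mathrm{net}}$ of polynomial size, with weights of polynomial bit length, such that for every $x$, every global minimiser of $c(x,\cdot)+\psi_{\mathrm{net}}$ is within $e^{-n}$ of $f^+(x)$.
\end{cor}

\begin{proof}
Let $\eta=e^{-Cn}$ with $C$ large. Suppose that $\psi_{\mathrm{net}}\ge\psi^+-\eta$, and that every point is within $\eta$ of a point where $\psi_{\mathrm{net}}\le\psi^++\eta$. Then each minimiser $y$ is optimal for $\psi^+$ up to $4\sqrt n\,\eta$. Lemma~\ref{lem.layer} gives $t\,c(y,f^+(x))\le4\sqrt n\,\eta$, which is the required bound.

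To build such a network, take a dyadic grid with polynomially many digits. The leading digits of a grid point specify $y$, and the trailing digits specify $w$, both to sufficient precision. A Boolean circuit of polynomial size evaluates the objective of \eqref{eq.programme} from these digits.

A ReLU network of polynomial size can extract the digits exactly on a small neighbourhood of each grid point, and can simulate the circuit. Clip its output to a bounded range. Then add a steep multiple of the distance to the grid, computed by iterated tent maps, and truncate the sum at a constant larger than $\max\psi^+$. If the grid avoids the boundary of the fundamental domain, the result is continuous on the torus. It has both required properties.
\end{proof}

\section{Explicit potentials can be exponentially larger}

Here $\G=\mathbb R/2\mathbb Z$. Call a continuous potential \emph{accurate} if its layer has a density with $\ESS\ge e^{-n/1000}$. Say that a Boolean circuit \emph{evaluates} a function if it computes it to within $n/25$ at all points with $n$-bit coordinates.

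\begin{thm}\label{thm.lower}
There are constants $\Lambda$ and $c_0>0$ such that the following hold.
\begin{enumerate}
\item[(i)] For all large $n$ there is a $\Lambda$-regular energy $u$ with this property. For every accurate $\psi$, any circuit with oracle gates for $u$ that evaluates $\psi$ or $\psi^c$ has size at least $2^{c_0n}$.
\item[(ii)] Suppose there are one-way functions secure against polynomial-size circuits. Then there is a sequence of $\Lambda$-regular energies, computable in polynomial time, for which no sequence of accurate potentials has $\psi$ or $\psi^c$ evaluated by polynomial-size circuits.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{The target.} Let $k=\lfloor n/10^4\rfloor$. Let $G$ map seeds $s\in\{0,1\}^k$ to points with $n$-bit coordinates. Take a binary code of length $\lfloor n/100\rfloor$ that can be encoded, and decoded from a constant fraction of errors, in polynomial time \cite{spielman}. Let $z_s$ be the point $G(s)$ with its first $\lfloor n/100\rfloor$ coordinates replaced by the encoding of $s$.

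Let $B_s$ be the ball of radius $r\sqrt n$ about $z_s$. Rounding the first coordinates of a point of $B_s$ to $0$ or $1$ makes at most $4r^2n$ errors. So for a small constant $r\le1/100$, the balls are disjoint and $s$ can be decoded from any point of $B_s$. Put
\[
u(y)=-\Lambda\sqrt n\,\big(r\sqrt n-\min_sd(y,z_s)\big)_+ .
\]
This energy is $\Lambda$-regular, and is computed in polynomial time with one call to $G$.

The integral of $e^{-u}$ over each ball is at least $(r/2)^ne^{\Lambda rn/2}$, which exceeds $1$ for large $\Lambda$. The integral over the rest of the torus is at most $1$. The balls have equal mass, so $p(B_s)\ge2^{-k-1}$.

\emph{An accurate potential is low at every $G(s)$.} Let $\psi$ be accurate. Then $q>0$ almost everywhere. The contact set is closed and carries $q$, so it is the whole torus and $\psi$ is admissible. By Cauchy--Schwarz, for large $n$,
\[
q(B_s)\ge p(B_s)^2\,\ESS(q)\ge e^{-0.002n}.
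\]

Put $\mu=\int\psi^c$. The function $\psi^c-c(\cdot,z_s)$ has mean $\mu-n/6$, and its oscillation in each coordinate is at most $1$. By McDiarmid's inequality, it exceeds its mean by $n/25$ only on a set of measure at most $e^{-0.0032n}$. This is smaller than the measure $q(B_s)$ of $f^{-1}(B_s)$. So some $x$ outside that set has $y=f(x)\in B_s$. For this pair,
\[
\psi(y)=\psi^c(x)-c(x,y)\le\mu-\frac n6+\frac n{25}+rn .
\]
Moving from $y$ to $z_s$ raises $\psi$ by at most $rn$. Moving on to $G(s)$ raises it by at most $n/200$. Hence
\[
\psi^c(G(s))\le\psi(G(s))\le\mu-n/10\qquad\text{for every }s.
\]

\emph{The test.} At a uniformly random point with $n$-bit coordinates, McDiarmid's inequality gives $\psi\ge\psi^c\ge\mu-n/100$ with probability $1-o(1)$. Take a circuit that evaluates either function, and compare its output with $\mu-0.055n$. This test distinguishes $G(s)$ from a uniform point with advantage $1-o(1)$.

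For (ii), let $G$ be a pseudorandom generator, which exists under the stated assumption \cite{HILL}. For (i), let $G$ be a random function. Against such a function, tests with at most $2^{k/5}$ oracle queries and $2^{k/5}$ bits of advice depending on $G$ have advantage $o(1)$ \cite{DGK}. The advice can describe the circuit, and each gate for $u$ is simulated with one query to $G$. So for some $G$ every such circuit has size at least $2^{c_0n}$.
\end{proof}

These targets are simple. Each is a mixture of the Haar measure and of the translates by $z_s$ of one fixed radial density. By Theorem~\ref{thm.main} they have accurate energy programmes of polynomial size. Part (i) is therefore an unconditional exponential separation between implicit and explicit ways of building a potential from the energy.

\section{Discussion}

On products of a compact Lie group, every energy with Lipschitz constant $O(\sqrt n)$ has an implicit potential of polynomial size at any fixed accuracy per site. The construction also describes the relation between $\psi$ and $u$ that \cite{RR} asked about. The potential is the least expected cost, mostly paid in energy, of a short controlled random walk. The ansatz $\psi=\alpha u$ corresponds to a walk that does not move.

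The result has several limits. The exponent $C$ is large, and the construction is not proposed as a practical architecture. The bounds on KL-divergence and ESS are achieved by two different potentials. The layers are homeomorphisms with densities, but they need not be smooth. They are exactly equivariant under the left translations that preserve $u$. These include all gauge transformations when $\G$ is abelian, but the frozen samples can break other symmetries.

We leave three questions open. The first is whether polynomial size can give an ESS bounded away from zero, which would need accuracy $\eps\approx1/n$. The second is whether the construction extends to general spheres and other manifolds. The third is to identify the energies for which the envelopes in \eqref{eq.scheme} can be computed efficiently.

\end{document}
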